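\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{setting}[definition]{Setting}
\newtheorem{assumptions}[definition]{Assumptions}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\Grp}{\mathfrak{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\dist}{\operatorname{dist}}

\title{Do Nodes Trap the Metropolis Algorithm?\\[0.3em]
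\large Polynomial Mixing for Gapped Electronic Systems and Variational Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational Monte Carlo (VMC) draws its samples with the Metropolis algorithm, but its convergence theory assumes either exact samples or a mixing rate. For fermions such an assumption could hide an exponential cost, because the target density vanishes on a hypersurface of unknown geometry in $3N$ dimensions. We derive mixing from the spectral gap of the Hamiltonian alone. For every atom or molecule with a simple ground state and gap $\gamma$, we prove that a parameter-free random-walk Metropolis chain samples the ground state from any starting point off the nodes. The number of steps is polynomial in $N$, the nuclear charge, $1/\gamma$, and the logarithms of the accuracy and of the initial amplitude. The Coulomb interaction is not regularized and nothing is assumed about the nodes. For an arbitrary trial function whose energy exceeds the ground-state energy by $\zeta\gamma$, we prove polynomial mixing from a warm start up to a probability mass $\zeta$, and we show that this threshold is sharp. This yields a polynomial-time guarantee for VMC with Metropolis sampling and heavy-tailed gradients in which no mixing rate is assumed.
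\end{abstract}

\section{Introduction}
\subsection{Motivation}
The electrons of a molecule with nuclei at $R_I\in\R^3$ of charges $Z_I\in\N$ are described, in suitable units, by the Hamiltonian
\begin{equation}\label{eq:H}
\Ham=-\Delta+\sum_{i<j}\frac1{|x_i-x_j|}-\sum_{i,I}\frac{Z_I}{|x_i-R_I|},
\end{equation}
acting on antisymmetric functions of $x=(x_1,\dots,x_N)\in\R^{3N}$. VMC approximates its lowest eigenvalue $E_0$ by minimizing
\[
L(\theta)=\frac{\langle\Ham\psi_\theta,\psi_\theta\rangle}{\|\psi_\theta\|^2}
\]
over a family of trial functions $\psi_\theta$, such as neural networks \cite{pfau,hermann}. All integrals are estimated from samples of the Born density $\psi_\theta^2/\|\psi_\theta\|^2$. Since the early fermionic calculations \cite{cck}, these samples have been produced by the Metropolis algorithm.

Antisymmetry forces $\psi_\theta$ to have nodes, and nodes threaten the method in two ways. The first is statistical: the estimators diverge at the nodes. Grohs and Nobile \cite{gn} showed that the gradient estimator of a Slater--Jastrow ansatz generically has no moment of order $3/2$, and that clipping restores convergence if exact independent samples are available. They left the case of Markov chain sampling open.

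The second threat concerns the samples themselves. The nodal set separates configuration space into regions between which a local chain moves with difficulty. The logarithm of the density is neither concave nor smooth, and little is known about the shape of these regions. If the mixing time grew exponentially with $N$, then VMC would be intractable even with a perfect ansatz and a perfect optimizer. We show that this does not happen in gapped systems.

\subsection{Contributions}
Let $\gamma$ be the gap above a simple ground state $\psi_0$, normalized in $L^2$. Since electrons are indistinguishable, we identify configurations that differ by a relabelling of electrons of equal spin.

\subsubsection{Mixing for the Ground State}
Our main result concerns the Metropolis chain that proposes $x+\tau\xi$, where $\xi$ is a standard Gaussian vector. The step size is redrawn at each step as $\tau=e^{1-1/U}$ with $U$ uniform on $(0,1)$. The chain has no tuning parameter and uses only ratios of values of $\psi_0^2$.

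\begin{theorem}[Colloquial Version of Theorem \ref{thm:main}]
Started at any $x_0$ with $\psi_0(x_0)\ne0$, this chain is within total variation distance $\varepsilon$ of the density $\psi_0^2$ after
\[
\operatorname{poly}\Big(N,\ \sum_IZ_I,\ \frac1\gamma,\ \log^+\frac1{|\psi_0(x_0)|},\ \log\frac1\varepsilon\Big)
\]
steps. The polynomial is the same for all molecules.
\end{theorem}

The gap easily gives an isoperimetric inequality in which a pair of nearby points has weight $|\psi_0(x)\psi_0(y)|$. Metropolis needs the weight $\min\{\psi_0(x)^2,\psi_0(y)^2\}$, which can be exponentially smaller. An arbitrary start also forces us to compare the two on sets of exponentially small probability. The key step is Lemma \ref{lem:uphill}: a random proposal attains a tenth of the maximum of $|\psi_0|$ over a small ball with inverse polynomial probability, despite the high dimension. The radius of that ball shrinks where two collisions occur simultaneously. A Hardy inequality in codimension six shows that the chain cannot be trapped there (Lemma \ref{lem:collision}).

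\subsubsection{Mixing for Trial Wave Functions}
VMC samples trial functions rather than $\psi_0$. For these, the energy alone controls the chain.

\begin{theorem}[Colloquial Version of Theorem \ref{thm:trial} and Proposition \ref{prop:sharp}]
Let $\psi$ be any antisymmetric function with energy $E_0+\zeta\gamma$, and let $\delta>0$. For Gaussian Metropolis with a fixed, inverse polynomial step size, every set of probability between $\zeta+\delta$ and $1/2$ has conductance at least $1/\operatorname{poly}(N,\sum_IZ_I,1/\gamma,1/\delta)$. From a warm start the chain therefore reaches accuracy $O(\zeta+\delta)$ in polynomial time. The threshold $\zeta$ cannot be replaced by $c\zeta$ for any $c<1$.
\end{theorem}

No regularity beyond $H^1$ is needed, so the result covers Slater--Jastrow functions, backflow and neural networks, with cusps and unbounded support.

\subsubsection{VMC without a Sampling Oracle}
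In Theorem \ref{thm:vmc} we combine the Metropolis sampler with per-sample clipping. We assume a gradient moment of some order $p>1$, as in \cite{gn}, and a reference density that overlaps the trial densities. In polynomial time the method reaches a point with
\[
|\nabla L(\theta)|\le\varepsilon+O\Big(u(\theta)\Big(\frac{L(\theta)-E_0}{\gamma}\Big)^{1-1/p}\Big),
\]
where $u(\theta)$ is the $L^p$ norm of the gradient estimator and the constant depends on the overlap. The last term has the size of the statistical error of a batch of $\gamma/(L(\theta)-E_0)$ exact samples.

\begin{remark}
We count evaluations of the wave function in exact arithmetic. The exponents in our bounds are large and have not been optimized. We do not treat degenerate ground states, and we make no claim that a given ansatz can represent $\psi_0$ or that a stationary point is a global minimum.
\end{remark}

\subsection{Related Work}
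Convergence of VMC with exact samples is proved in \cite{abrahamsen,gn}. Li, Chen, Chen and Wen \cite{li} allow Markov chain samples, but take the spectral gap of the chain as given and assume bounded logarithmic derivatives. Heavy tails at the nodes were analyzed by Trail \cite{trail}, and a recent remedy is given in \cite{wan}.

The closest results concern qubits. Bravyi, Gosset and Liu \cite{bgl} bound the Metropolis mixing time for a gapped ground state in terms of a worst-case ratio of neighbouring amplitudes. This ratio is controlled in the absence of a sign problem, whereas its continuum analogue is infinite at a node. Bravyi, Carleo, Gosset and Liu \cite{bcgl} consider a general bound for Metropolis unlikely. They construct instead a continuous-time chain that uses the signs of the exact ground state, and their efficient implementation requires a good starting state. Theorem \ref{thm:main} shows that for electrons in the continuum Metropolis does suffice, without signs and without a good start. We do not settle the question for qubits, since we use that the heat kernel of \eqref{eq:H} is dominated by a Gaussian. Isoperimetric inequalities for gapped qubit ground states are due to Eldar and Harrow \cite{eh} and Crosson and Bowen \cite{cb}. Our inequality \eqref{eq:gap} adapts their argument to the heat semigroup.

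In the continuum, Ceperley's tiling theorem \cite{ceperley} states that the nodal regions of the ground state are permutations of each other. See \cite{cjl} for a rigorous treatment and for the associated diffusion. Our results can be read as a quantitative and stable form of this property for a discrete algorithm. General quantitative bounds for random-walk Metropolis \cite{alpw,power} assume regularity of the log-density, which fails here. Random step sizes are studied for other purposes in \cite{glr,qin}. Our regularity estimates are quantitative versions of those in \cite{hhs,fhhs}, and Lemma \ref{lem:poly} is an elementary relative of the Carbery--Wright inequality \cite{cw}. We know of no earlier polynomial mixing bound for the Metropolis algorithm for general Coulomb systems.

\subsection{Notation}
We write $d=3N$, $B(x,r)$ for closed Euclidean balls, and $\|\cdot\|$ for the $L^2$ norm. All wave functions are real. The symbol $\xi$ denotes a standard Gaussian vector, and $g_\tau$ is the density of $\tau\xi$ on $\R^d$. The letter $C$ denotes absolute constants whose value may change between occurrences.

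\subsection{Outline}
Section \ref{sec:ground} treats the ground state, Section \ref{sec:trial} trial functions, and Section \ref{sec:vmc} the optimization problem. Appendix \ref{app} recalls the conductance bound that we use and proves the regularity estimates.

\section{Polynomial Mixing for the Ground State}\label{sec:ground}
\subsection{Formulation of the Main Result}

\begin{setting}[Hamiltonian]\label{set:H}
Let $N\ge2$ and let $\Ham=-\Delta+\mathcal V$ be given by \eqref{eq:H} with at least one nucleus. Let $S_a$ range over the \emph{collision planes} $\{x_i=x_j\}$ and $\{x_i=R_I\}$, which have codimension three, and let $r_a=\dist(\cdot,S_a)$. Then $\mathcal V=\sum_ac_a/r_a$ with $c_a=2^{-1/2}$ or $c_a=-Z_I$. We measure the size of the system by
\[
\Lambda:=\sum_a|c_a|,\qquad N\le\Lambda\le N^2+N\sum_IZ_I .
\]
Let $\Grp$ be a group of permutations of the electrons, for example $\mathfrak S_N$ for spinless electrons or $\mathfrak S_{N_\uparrow}\times\mathfrak S_{N_\downarrow}$ for assigned spins. Sets and functions invariant under $\Grp$ are called \emph{symmetric}. Let $L^2_a$ and $H^k_a$ be the spaces of functions with $\psi\circ\sigma=\operatorname{sgn}(\sigma)\psi$ for all $\sigma\in\Grp$.

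Assume that the spectrum of $\Ham$ on $L^2_a$ consists of a simple eigenvalue $E_0$ and a subset of $[E_0+\gamma,\infty)$, where $\gamma>0$. Let $\psi_0$ be a normalized eigenfunction for $E_0$, chosen to be continuous.
\end{setting}

\begin{setting}[Metropolis Chain]\label{set:M}
Let $\psi\in L^2_a$ be normalized, let $d\mu=\psi^2dx$, and let $q$ be a radial probability density on $\R^d$. The \emph{Metropolis chain} $(X_k)$ stays at its position $x$ with probability $1/2$. Otherwise it proposes $y\sim q(\cdot-x)$ and accepts with probability $\min\{1,\psi(y)^2/\psi(x)^2\}$, read as $1$ if $\psi(x)=0$. Its stationary flow out of a set $A$ is $Q_q(A)/2$, where
\[
Q_q(A):=\int_A\int_{A^c}q(x-y)\min\{\psi(x)^2,\psi(y)^2\}\,dy\,dx .
\]
The proposal described in the introduction is
\[
q_*:=\int_0^1g_\tau\,\frac{d\tau}{\tau(1+\log(1/\tau))^2}.
\]
We write $\|\nu-\mu\|_\Grp$ for the supremum of $|\nu(A)-\mu(A)|$ over symmetric Borel sets. This is the total variation distance to $\mu$ after a uniformly random permutation from $\Grp$ has been applied to the sample.
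\end{setting}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Assume Settings \ref{set:H} and \ref{set:M} with $\psi=\psi_0$ and $q=q_*$. If $X_0=x_0$ with $\psi_0(x_0)\neq0$ and $\varepsilon\in(0,1)$, then
\[
\|\law(X_k)-\mu\|_\Grp\le\varepsilon\qquad\text{for all}\quad
k\ge\Big(\Lambda+\frac1\gamma+\log^+\frac1{|\psi_0(x_0)|}+\log\frac1\varepsilon\Big)^C .
\]
\end{theorem}

It follows from a conductance bound that remains polynomial on exponentially small sets.

\begin{theorem}\label{thm:cond}
In the setting of Theorem \ref{thm:main}, every symmetric Borel set $A$ with $0<\mu(A)\le1/2$ satisfies
\[
Q_{q_*}(A)\ge\mu(A)\Big(\Lambda+\frac1\gamma+\log\frac1{\mu(A)}\Big)^{-C}.
\]
\end{theorem}

\subsection{Proof of the Main Result}
In this subsection $\psi=\psi_0$. The hydrogen bound in the three directions normal to $S_a$ reads $1/r_a\le-\Delta/(4\Lambda)+\Lambda$. Summing over $a$ gives the first inequality in
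\begin{equation}\label{eq:form}
\Ham\ge-\tfrac34\Delta-\Lambda^2,\qquad-\Lambda^2\le E_0<E_0+\gamma\le0 .
\end{equation}
The last inequality follows from the min--max principle by dilating a two-dimensional space of test functions.

We first compare the heat kernel with the Gaussian proposal, by Khasminskii's argument \cite{simon}.

\begin{lemma}\label{lem:heat}
Let $0<\tau\le1/(3\Lambda)$ and $t=\tau^2/2$. The operator $K_t=e^{-t(\Ham-E_0)}$ on $L^2(\R^d)$ has a symmetric kernel with $0\le k_t(x,y)\le2g_\tau(x-y)$. Moreover $\|\psi_0\|_\infty\le2\Lambda^{d/2}$.
\end{lemma}
\begin{proof}
By the Feynman--Kac formula, $k_t(x,y)=e^{tE_0}g_\tau(x-y)\,\E\exp(-\int_0^t\mathcal V(\omega_s)ds)$, where $\omega$ is the bridge from $x$ to $y$ of the Brownian motion generated by $\Delta$. For any such bridge of duration $t'\le t$, the point $\omega_s$ is Gaussian with covariance $\sigma^2I$, where $\sigma^2=2s(t'-s)/t'$. Hence $\E[1/r_a(\omega_s)]\le\sqrt{2/\pi}/\sigma$ and
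\[
\E\int_0^{t'}|\mathcal V(\omega_s)|\,ds\le\Lambda\sqrt{\pi t'}\le\tfrac12 .
\]
Expand $\exp\int_0^t|\mathcal V|$ in time-ordered integrals. Given its past, the rest of a bridge is a bridge, so the $j$th term has expectation at most $2^{-j}$. Since $E_0\le0$, the kernel bound follows. For $\tau=1/(3\Lambda)$ we get $|\psi_0|=|K_t\psi_0|\le2\|g_\tau\|\le2\Lambda^{d/2}$.
\end{proof}

Next we introduce a distance to the set of double collisions. The normal space of $S_a$ is $v_a\otimes\R^3$, where $v_a\in\R^N$ equals $e_i$ or $(e_i-e_j)/\sqrt2$. If two normal spaces differ, then $|v_a\cdot v_b|\le2^{-1/2}$. In that case $S_a\cap S_b$ has codimension six, and $r_{ab}:=\dist(\cdot,S_a\cap S_b)$ satisfies
\begin{equation}\label{eq:angle}
r_{ab}^2\le\frac{r_a^2+r_b^2}{1-2^{-1/2}}\le9\max\{r_a,r_b\}^2 .
\end{equation}
With sums over all such unordered pairs, define the symmetric functions
\[
G:=1+\sum r_{ab}^{-2},\qquad\ell:=G^{-1/2},\qquad\Gamma:=\frac{1+\sum r_{ab}^{-4}}{G}.
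\]

\begin{lemma}\label{lem:ell}
The function $\ell:\R^d\to[0,1]$ is $1$-Lipschitz, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item On $\{\ell>0\}$ we have $|\nabla\ell|^2\le\ell^2\Gamma$, $\ (2\Lambda^2)^{-1}\le\ell^2\Gamma\le1$, and $\|\nabla^2\ell\|_{\rm op}\le6/\ell$.
\item $-\Delta\ge4\Gamma-4$ as quadratic forms.
\item If $\ell(x)>0$, there is a linear subspace $T_x$ of codimension three such that every $r_b$ is either invariant under translations by $T_x$ or satisfies $r_b(x)\ge\ell(x)/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $|\nabla\ell|/\ell\le G^{-1}\sum r_{ab}^{-3}\le\sqrt\Gamma$. There are at most $2\Lambda$ collision planes, so $G$ has at most $2\Lambda^2$ terms. This gives the bounds on $\ell^2\Gamma$ and the Lipschitz property. The Hessian bound follows from $|\nabla G|\le2G^{3/2}$ and $\|\nabla^2G\|_{\rm op}\le6G^2$.

In codimension six $-\Delta r_{ab}^{-2}=4r_{ab}^{-4}$, so $-\Delta G/G\ge4\Gamma-4$. For $v\in C_c^\infty(\{\ell>0\})$,
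\[
\int|\nabla v|^2=\int\frac{-\Delta G}{G}\,v^2+\int G^2|\nabla(v/G)|^2 .
\]
These functions are dense in $H^1$, which proves (ii).

For (iii), let $a$ minimize $r_a(x)$ and let $T_x$ be parallel to $S_a$. If $S_b$ is not parallel to $S_a$, then $\ell(x)\le r_{ab}(x)\le3r_b(x)$ by \eqref{eq:angle}.
\end{proof}

The spectral information enters through the quadratic form
\[
\Dir_\tau(f):=\iint g_\tau(x-y)\,|\psi(x)\psi(y)|\,(f(x)-f(y))^2\,dx\,dy .
\]

\begin{lemma}\label{lem:forms}
Let $0<\tau\le1/(3\Lambda)$ and $t=\tau^2/2$. Every bounded symmetric $f$ satisfies
\begin{align}
(1-e^{-\gamma t})\Var_\mu f&\le\Dir_\tau(f),\label{eq:gap}\\
\int\frac{3t\Gamma}{1+3t\Gamma}f^2\,d\mu&\le\Dir_\tau(f)+2\Lambda^2t\int f^2\,d\mu .\label{eq:hardy}
\end{align}
\end{lemma}
\begin{proof}
Since $K_t\psi=\psi$, Lemma \ref{lem:heat} gives
\[
\langle f\psi,(1-K_t)f\psi\rangle=\frac12\iint k_t(x,y)\psi(x)\psi(y)(f(x)-f(y))^2\,dx\,dy\le\Dir_\tau(f).
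\]
The function $f\psi$ lies in $L^2_a$, and its component orthogonal to $\psi$ has squared norm $\Var_\mu f$. This proves \eqref{eq:gap}.

On $L^2_a$ the operator $\Ham'=\Ham-E_0$ is nonnegative, and $\Ham'+2\Lambda^2\ge3\Gamma$ by \eqref{eq:form} and Lemma \ref{lem:ell}(ii). On $[0,\infty)$ the function $\phi(s)=s/(1+s)$ is operator monotone, $1$-Lipschitz, and at most $1-e^{-s}$. Therefore
\[
1-K_t\ge\phi(t\Ham')\ge\phi\big(t(\Ham'+2\Lambda^2)\big)-2\Lambda^2t\ge\phi(3t\Gamma)-2\Lambda^2t
\]
on $L^2_a$, which proves \eqref{eq:hardy}.
\end{proof}

For the rest of the section, fix an integer
\begin{equation}\label{eq:n}
n\ge\max\{n_0,\,3\Lambda,\,1/\gamma\},\qquad D:=n^3,
\end{equation}
where $n_0$ is a large absolute constant, chosen after all the others. Note that $d\le n$. We write $X\lesssim Y$ for $X\le n^CY$, and $o(1)$ for quantities that tend to zero as $n\to\infty$, uniformly in everything else. Set
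\[
\Omega:=\{x:\ |\psi(x)|\ge e^{-D}\|\psi\|_\infty,\ \ \ell(x)\ge e^{-D}\}.
\]

\begin{lemma}\label{lem:omega}
We have $\mu(\Omega^c)\le e^{-2n}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:ell} and \eqref{eq:form}, $\int\ell^{-2}d\mu\lesssim1$, so $\mu(\ell<e^{-D})\lesssim e^{-2D}$.

If $f$ is symmetric and $1$-Lipschitz, then $\Dir_\tau(f)\le d\tau^2$. Truncating $f$ and letting $\tau\to0$ in \eqref{eq:gap} gives $\Var_\mu f\le2d/\gamma\le2n^2$. Apply this to the $N$ order statistics of each of the three Cartesian components of the electrons. By Chebyshev's inequality, outside a set of mass $2n^3e^{-4n}$ each of the $d$ coordinates lies in a fixed union of $N$ intervals of length $2e^{2n}$. Since $\|\psi\|_\infty^2\le e^D$ by Lemma \ref{lem:heat},
\[
\mu\big(|\psi|<e^{-D}\|\psi\|_\infty\big)\le2n^3e^{-4n}+(ne^{2n})^ne^{-D}.
\]
The two bounds sum to less than $e^{-2n}$.
\end{proof}

We now show that a random proposal finds the large values of $|\psi|$ near the current point. This needs the following regularity estimates, proved in Appendix \ref{app}, and a fact about polynomials.

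\begin{lemma}\label{lem:reg}
The function $\psi$ is Lipschitz, and there is an absolute constant $C_0\ge1$ such that:
\begin{enumerate}[label=(\roman*)]
\item $|\nabla\psi(y)|\le13ns^{-1}\max_{B(y,s)}|\psi|$ for $0<s\le1/n$ and almost every $y$;
\item if $\ell(x)>0$ and $r_1=n^{-C_0}\ell(x)$, then $|\partial_\omega^k\psi|\le r_1^{-k}\|\psi\|_\infty$ on $B(x,r_1)$ for all unit vectors $\omega\in T_x$ and $1\le k\le2D$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:poly}
Let $p$ be a real polynomial of degree at most $k\ge1$ on a Euclidean space of any dimension, and let $|z^*|\le1/(8k^3)$. Then
\[
\int_{1/(8k^2)}^1\Prob\big(|p(s\xi)|\ge\tfrac14|p(z^*)|\big)\,ds\ge\frac1{16k^2}.
\]
\end{lemma}
\begin{proof}
We may assume $|p(z^*)|=1$. Then some homogeneous component $p_j$ satisfies $|p_j(z^*)|\ge2^{-j-1}$. We claim that with probability at least $1/2$,
\begin{equation}\label{eq:homog}
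|p_j(\xi)|\ge\tfrac12(2k^2)^j .
\end{equation}
This is clear for $j=0$. Otherwise put $\omega=z^*/|z^*|$, so that $|p_j(\omega)|\ge\frac12(4k^3)^j$. Given the component of $\xi$ orthogonal to $\omega$, the value $p_j(\xi)$ is a polynomial of degree $j$ in $\xi\cdot\omega$ with leading coefficient $p_j(\omega)$. The real numbers within $1/(2k)$ of one of its complex roots form a set of length at most $1$, and hence of Gaussian measure less than $1/2$. Outside this set \eqref{eq:homog} holds.

Let $\phi(s)=p(s\xi)$. The Markov brothers' inequality gives $\max_{[0,1]}|\phi'|\le2k^2\max_{[0,1]}|\phi|$. Since $\phi^{(j)}(0)=j!\,p_j(\xi)$, applying it $j$ times shows that \eqref{eq:homog} implies $\max_{[0,1]}|\phi|\ge1/2$. By the same inequality, $|\phi|\ge1/4$ on a subinterval of $[0,1]$ of length $1/(4k^2)$. At least half of this interval lies in $[1/(8k^2),1]$.
\end{proof}

\begin{lemma}\label{lem:uphill}
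There is an absolute constant $C_1\ge C_0$ such that, with
\[
r(x):=n^{-C_1}\ell(x),\qquad m(x):=\max_{B(x,r(x))}|\psi|,
\]
every $x\in\Omega$ satisfies
\[
\int q_*(x-y)\,\one\{|\psi(y)|\ge m(x)/10\}\,dy\gtrsim1 .
\]
\end{lemma}
\begin{proof}
Write $r=r(x)$, $m=m(x)$, $T=T_x$, $k=2D$ and $h=16k^3r$. Let $\xi_T$ be a standard Gaussian vector in $T$, and let $r_1$ be as in Lemma \ref{lem:reg}. We choose $C_1$ so large that $h\le r_1/3$ and $\Prob(h|\xi_T|>r_1/3)\le1/(32k^2)$.

\emph{Step 1: a ball of large values.} Let $M(s)=\max_{B(x,s)}|\psi|$. Since $x\in\Omega$, we have $M(2r)\le e^DM(r)$. Hence one of the radii $s=r+jr/D$, $0\le j<D$, satisfies $M(s+r/D)\le eM(s)$. Choose $x^*\in B(x,s)$ with $|\psi(x^*)|=M(s)\ge m$. By Lemma \ref{lem:reg}(i), $|\nabla\psi|\lesssim M(s)/r$ on $B(x^*,r/(2D))$. Thus $|\psi|\ge m/2$ on a ball $B(x^*,r')$ with $r\ge r'\gtrsim r$.

\emph{Step 2: the directions in $T$.} Write $x^*-x=y^*+z^*$ with $y^*\in T^\perp$ and $z^*\in T$. Both have norm at most $2r$. Fix $y\in T^\perp$ with $|y-y^*|\le r'$, and let $p_y$ be the Taylor polynomial of degree $k-1$ at $0$ of $T\ni z\mapsto\psi(x+y+z)$. By Lemma \ref{lem:reg}(ii),
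\[
|\psi(x+y+z)-p_y(z)|\le3^{-2D}\|\psi\|_\infty\le m/100\qquad\text{for }|z|\le r_1/3 .
\]
In particular $|p_y(z^*)|\ge0.49m$. Apply Lemma \ref{lem:poly} to $p_y(h\,\cdot)$ at the point $z^*/h$, and discard the event $h|\xi_T|>r_1/3$. This gives
\begin{equation}\label{eq:slice}
\int_{1/(8k^2)}^1\Prob\big(|\psi(x+y+sh\xi_T)|\ge m/10\big)\,ds\ge\frac1{32k^2}.
\end{equation}

\emph{Step 3: the three remaining directions.} The step sizes $\tau=sh$ in \eqref{eq:slice} fill the interval $[2kr,h]$. On this interval the step-size density of $q_*$ is $\gtrsim1/h$, because $\log(1/r)\le2D$. For each such $\tau$, the $T^\perp$-component of $\tau\xi$ is independent of the $T$-component. Its density is $\gtrsim h^{-3}$ on the three-dimensional ball $|y-y^*|\le r'$, where $|y|\le3r\le\tau$. Integrating \eqref{eq:slice} over this ball gives a probability $\gtrsim(r'/h)^3k^{-2}\gtrsim1$.
\end{proof}

For the next two lemmas, let $A$ be a symmetric set and $\eta$ a number such that
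\begin{equation}\label{eq:trap}
e^{-n}\le\mu(A)\le\tfrac12,\qquad Q_{q_*}(A)\le\eta\,\mu(A),\qquad e^{-n}\le\eta\le10^{-5}.
\end{equation}
Our aim is to show $\eta\gtrsim1$. Define a symmetric set and a measure of mass at most one by
\[
A':=\{x\in A\cap\Omega:\ |\psi(x)|\ge\sqrt\eta\,m(x)\},\qquad\nu:=\frac{\mu(\,\cdot\cap A')}{\mu(A)} .
\]
The first lemma converts the small Metropolis flow out of $A$ into a bound on $\Dir_\tau$.

\begin{lemma}\label{lem:leak}
Assume \eqref{eq:trap}. Then $\mu(A\setminus A')\lesssim\eta\mu(A)$. Let $e^{-2D}\le R_0\le1$ and $\tau=n^{-C_1-6}R_0$. If $w:\R^d\to[0,1]$ vanishes on $\{\ell\le R_0\}$, then
\begin{equation}\label{eq:leak}
\frac{\Dir_\tau(w\one_{A'})}{\mu(A)}\le\int\E\big[(w(x+\tau\xi)-w(x))^2;\,|\xi|\le n^2\big]\,d\nu(x)+n^C\sqrt\eta .
\end{equation}
\end{lemma}
\begin{proof}
Let $A''=(A\cap\Omega)\setminus A'$. If $x\in A''$ and $|\psi(y)|\ge m(x)/10$, then $\psi(x)^2\le100\eta\,\psi(y)^2\le\psi(y)^2$. Using Lemma \ref{lem:uphill} and separating $y\notin A$ from $y\in A$, we obtain
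\[
\mu(A'')\lesssim\int_{A''}\int q_*(x-y)\one\{|\psi(y)|\ge m(x)/10\}\,\psi(x)^2\,dy\,dx\le Q_{q_*}(A)+100\eta\,\mu(A).
\]
Since $\mu(\Omega^c)\le\eta\mu(A)$ by Lemma \ref{lem:omega}, the first claim follows.

For the second, note that $\Prob(|\xi|>n^2)\le e^{-2D}$. By symmetry and $2|\psi(x)\psi(y)|\le\psi(x)^2+\psi(y)^2$, the pairs in $A'\times A'$ contribute to the left side of \eqref{eq:leak} at most the integral on the right plus $e^{-2D}$. It remains to bound
\[
\int_{A'\cap\{\ell>R_0\}}\int_{(A')^c}g_\tau(x-y)\,|\psi(x)\psi(y)|\,dy\,dx .
\]
We divide the pairs $(x,y)$ into four classes.
\begin{enumerate}[label=(\alph*)]
\item Pairs with $|x-y|>n^2\tau$ contribute at most $e^{-D}\mu(A)$, because $|\psi(y)|\le e^D|\psi(x)|$.
\item Pairs with $|\psi(y)|\le\sqrt\eta\,|\psi(x)|$ contribute at most $\sqrt\eta\,\mu(A)$.
\item Pairs with $y\in A\setminus A'$ contribute at most $\sqrt{\mu(A)\mu(A\setminus A')}\lesssim\sqrt\eta\,\mu(A)$, by Cauchy--Schwarz.
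\item For all other pairs, $y\notin A$ and $|x-y|\le r(x)$. Hence $\sqrt\eta\le|\psi(y)/\psi(x)|\le1/\sqrt\eta$, so that $|\psi(x)\psi(y)|\le\eta^{-1/2}\min\{\psi(x)^2,\psi(y)^2\}$.
\end{enumerate}
We have $g_\tau\le e\,g_{\tau'}$ for $\tau\le\tau'\le e^{1/d}\tau$, and $\log(1/\tau)\le3D$. Thus $g_\tau\lesssim q_*$ pointwise, and class (d) contributes $\lesssim\eta^{-1/2}Q_{q_*}(A)\le\sqrt\eta\,\mu(A)$.
\end{proof}

Lemma \ref{lem:leak} requires a cutoff near the double collisions. The following weighted estimate, in the style of Agmon \cite{agmon}, shows that this cutoff costs little.

\begin{lemma}\label{lem:collision}
Assume \eqref{eq:trap}. Then $\nu(\ell\le R)\lesssim R^4+\eta^{1/20}$ for all $R>0$.
\end{lemma}
\begin{proof}
Since $\nu$ is carried by $\{e^{-D}\le\ell\le1\}$, we may assume $e^{-D}\le R\le1$. Put
\[
\alpha=\tfrac98,\qquad\kappa=\eta^{1/5},\qquad v=\min\{\ell/R,R/\ell\}^\alpha,\qquad w=(v-\kappa^\alpha)_+ .
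\]
The function $w$ vanishes on $\{\ell\le R_0\}$ with $R_0=\kappa R$. Let $\tau$ be as in Lemma \ref{lem:leak} and $t=\tau^2/2$.

Suppose $|\xi|\le n^2$. If $\ell(x)<R_0/2$, then $w(x+\tau\xi)=w(x)=0$. Otherwise $\ell$ changes by a factor $1+o(1)$ on the segment from $x$ to $x+\tau\xi$. As a function of $\ell$, the weight $v$ has derivative $\pm\alpha v/\ell$. Taylor's formula for $\ell$ and Lemma \ref{lem:ell}(i) therefore give
\[
|w(x+\tau\xi)-w(x)|\le(1+o(1))\,\frac{\alpha v}{\ell}\Big(\tau|\nabla\ell\cdot\xi|+\frac{4n^4\tau^2}{\ell}\Big),
\]
with all functions on the right evaluated at $x$. Here $|\nabla\ell|\le\ell\sqrt\Gamma$ and $4n^4\tau^2/\ell\le8\tau/n^2=o(1)\,\tau\ell\sqrt\Gamma$. Since $2\alpha^2<2.6$, $v\le w+\kappa^\alpha$ and $\Gamma(x)\le4R_0^{-2}$, it follows that
\[
\E\big[(w(x+\tau\xi)-w(x))^2;\,|\xi|\le n^2\big]\le2.6\,t\Gamma v^2\le2.7\,t\Gamma w^2+Ct\kappa^{1/4}R^{-2}.
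\]
On the support of $w$ we have $t\Gamma=o(1)$, so $3t\Gamma/(1+3t\Gamma)\ge2.9\,t\Gamma$ there. Apply \eqref{eq:hardy} to $f=w\one_{A'}$, insert \eqref{eq:leak}, and divide by $t\mu(A)$. As $\kappa^{1/4}=\eta^{1/20}$ and $\sqrt\eta/t\lesssim\eta^{1/10}R^{-2}$, we obtain
\[
0.2\int\Gamma w^2\,d\nu\le2\Lambda^2\int w^2\,d\nu+n^C\eta^{1/20}R^{-2}.
\]
The lower bound on $\Gamma$ in Lemma \ref{lem:ell}(i) turns this into
\[
\int\ell^{-2}w^2\,d\nu\le n^4\int w^2\,d\nu+n^C\eta^{1/20}R^{-2}.
\]
The part of the right integral over $\{\ell^{-2}\ge2n^4\}$ is absorbed by the left side. On the complement, $w^2\le R^2/\ell^2\le2n^4R^2$. Hence $\int\ell^{-2}w^2d\nu\lesssim R^2+\eta^{1/20}R^{-2}$.

Since $\kappa\le1/10$, we have $w\ge1/3$ on $\{R/2\le\ell\le R\}$. Therefore $\nu(R/2\le\ell\le R)\lesssim R^4+\eta^{1/20}$. Summing this estimate over the at most $2D$ radii $2^{-j}R\ge e^{-D}$, $j\ge0$, proves the lemma.
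\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
Let $n$ be the least integer satisfying \eqref{eq:n} and $n\ge\log(1/\mu(A))$. Put $\eta=\max\{Q_{q_*}(A)/\mu(A),e^{-n}\}$. It suffices to prove $\eta\ge n^{-C}$, because $n^{-C}>e^{-n}$ for $n\ge n_0$. We may assume $\eta\le10^{-5}$, so that \eqref{eq:trap} holds.

Let $R=\eta^{1/80}$, $w=\min\{1,(\ell/R-1)_+\}$ and $f=w\one_{A'}$. Apply Lemma \ref{lem:leak} with $R_0=R$. The integrand in \eqref{eq:leak} is at most $1$ and vanishes where $\ell>3R$. By Lemma \ref{lem:collision},
\[
\Dir_\tau(f)/\mu(A)\le\nu(\ell\le3R)+n^C\sqrt\eta\lesssim R^4 .
\]
Since $f$ vanishes outside a set of mass at most $1/2$,
\[
\Var_\mu f\ge\tfrac12\int f^2d\mu\ge\tfrac12\mu(A)\,\nu(\ell\ge2R).
\]
Also $1-e^{-\gamma\tau^2/2}\gtrsim R^2$. Thus \eqref{eq:gap} gives $\nu(\ell\ge2R)\lesssim R^2$. Using Lemmas \ref{lem:leak} and \ref{lem:collision} once more,
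\[
1=\nu(\ell\ge2R)+\nu(\ell<2R)+\frac{\mu(A\setminus A')}{\mu(A)}\lesssim R^2+R^4+\eta\lesssim\eta^{1/40}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $n$ be the least integer satisfying \eqref{eq:n}, $|\psi(x_0)|\ge e^{-n}$ and $\varepsilon\ge e^{-n}$. By Lemmas \ref{lem:heat} and \ref{lem:reg}(i), the Lipschitz constant of $\psi$ is at most $e^{n^2}$. Hence $\psi/\psi(x_0)\in[1/2,3/2]$ on $B(x_0,2\rho)$, where $\rho=e^{-2n^2}$.

Call a proposal \emph{long} if its step size is at least $\tau_0=e^{-n^3}$. From any point of $B(x_0,\rho)$, the chain makes an accepted long move with probability at least $n^{-7}$. Indeed, step sizes in $[\tau_0,e\tau_0]$ have probability at least $(1+n^3)^{-2}$. Such a proposal lies in $B(x_0,2\rho)$ with probability at least $1/2$, and is then accepted with probability at least $1/9$.

During the first $n^9$ steps, the proposals that are not long have expected total length at most $n^{10}\tau_0\le\varepsilon\rho/4$. Let $\mathcal G_j$ be the event that the first accepted long move occurs at step $j$ and that $X_0,\dots,X_{j-1}\in B(x_0,\rho)$. These events are disjoint, and
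\[
\Prob\Big(\bigcup_{j\le n^9}\mathcal G_j\Big)\ge1-\frac\varepsilon4-(1-n^{-7})^{n^9}\ge1-\frac\varepsilon2 .
\]
By the acceptance rule, the measure $\Prob(\mathcal G_j,\,X_j\in\cdot\,)$ has density at most $4\tau_0^{-d}\psi(y)^2/\psi(x_0)^2$. It is therefore bounded by $e^{2n^4}\mu$.

Apply Lemma \ref{lem:LS} to each of these measures with $s=e^{-3n^4}$. By Theorem \ref{thm:cond}, its hypothesis holds with $\Phi=n^{-C}$. The Markov property gives, for $k\ge n^9$,
\[
\|\law(X_k)-\mu\|_\Grp\le\frac\varepsilon2+n^9e^{2n^4}\Big(e^{-3n^4}+e^{-(k-n^9)\Phi^2/2}\Big).
\]
This is at most $\varepsilon$ once $k$ exceeds a fixed power of $n$.
\end{proof}

\section{Polynomial Mixing for Trial Wave Functions}\label{sec:trial}
\subsection{Formulation of the Main Results}
For normalized $\psi\in H^1_a$, define the \emph{relative excess energy}
\[
\zeta(\psi):=\frac{\langle\Ham\psi,\psi\rangle-E_0}{\gamma},
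\]
where $\langle\Ham\psi,\psi\rangle$ is understood as a quadratic form.

\begin{theorem}\label{thm:trial}
Assume Settings \ref{set:H} and \ref{set:M} with $\psi\in H^1_a$ and $q=g_\tau$, where $0<\delta<1/2$ and $0<\tau\le\sqrt\delta/(3\Lambda)$. Put $\Phi=\big(\gamma\tau\delta/(50\Lambda)\big)^2$.
\begin{enumerate}[label=(\roman*)]
\item Every symmetric set with $\zeta(\psi)+\delta\le\mu(A)\le1/2$ satisfies $Q_{g_\tau}(A)\ge\Phi$.
\item If $\law(X_0)\le\mathcal M\mu$, then for all $k$,
\[
\|\law(X_k)-\mu\|_\Grp\le\mathcal M\big(\zeta(\psi)+\delta+e^{-k\Phi^2/2}\big).
\]
\end{enumerate}
\end{theorem}

Sets of smaller mass can trap the chain for arbitrarily long. Let $\Sigma$ be the bottom of the essential spectrum of $\Ham$ on $L^2_a$.

\begin{proposition}\label{prop:sharp}
Assume Setting \ref{set:H}. For every proposal density $q$, every $a\in(0,1/2)$ and every $\varepsilon>0$, there are a normalized $\psi\in C_c^\infty\cap L^2_a$ and a symmetric set $A$ with
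\[
\mu(A)=a,\qquad Q_q(A)\le\varepsilon,\qquad\zeta(\psi)\le a\,\frac{\Sigma-E_0}{\gamma}+\varepsilon .
\]
\end{proposition}

\begin{remark}
For the ion $\mathrm H^-$, with $\Grp$ trivial, there is exactly one eigenvalue below $\Sigma$ \cite{hill}, so we may take $\gamma=\Sigma-E_0$. Thus $\zeta(\psi)$ in Theorem \ref{thm:trial}(i) cannot be replaced by $c\,\zeta(\psi)$ with $c<1$. The proposition also shows that Theorem \ref{thm:main} does not extend to all trial functions of small excess energy, since the chain may start in $A$.
\end{remark}

\subsection{Proof of the Main Results}
The idea is to flip the sign of $\psi$ on $A$. If little probability flows out of $A$, the flip produces a second state of low energy, which the gap forbids.

\begin{proof}[Proof of Theorem \ref{thm:trial}]
Write $\zeta=\zeta(\psi)$, $a=\mu(A)$, $Q=Q_{g_\tau}(A)$ and $t=\tau^2/2$. Let $u=\one_A\psi$, $v=\one_{A^c}\psi$ and $\psi'=v-u$. Then $\psi'$ is a unit vector in $L^2_a$.

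The angle between the lines spanned by $\psi$ and $\psi'$ is $\arccos(1-2a)=2\arcsin\sqrt a$. By the gap, $1-\langle\psi,\psi_0\rangle^2\le\zeta\le a$, so the angle between the lines of $\psi$ and $\psi_0$ is at most $\arcsin\sqrt a$. The triangle inequality for angles gives $1-\langle\psi',\psi_0\rangle^2\ge a$. By the spectral theorem and $\gamma t\le\delta/18$,
\begin{align}
4\langle u,K_tv\rangle&=\langle\psi',(1-K_t)\psi'\rangle-\langle\psi,(1-K_t)\psi\rangle\notag\\
&\ge(1-e^{-\gamma t})a-\gamma t\zeta\ \ge\ \tfrac34\gamma t\delta=\tfrac38\gamma\tau^2\delta .\label{eq:lower}
\end{align}

For an upper bound we use $|bc|\le\min\{b^2,c^2\}+\min\{|b|,|c|\}\,|b-c|$, valid for real $b,c$. Plancherel's theorem gives
\[
\iint g_\tau(x-y)(\psi(x)-\psi(y))^2\,dx\,dy\le\tau^2\|\nabla\psi\|^2 .
\]
Since $\langle\Ham\psi,\psi\rangle\le E_0+\gamma\le0$, we have $\|\nabla\psi\|\le1.16\Lambda$ by \eqref{eq:form}. Lemma \ref{lem:heat} and Cauchy--Schwarz now yield
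\[
4\langle u,K_tv\rangle\le8\sqrt Q\,\big(\sqrt Q+1.16\,\tau\Lambda\big).
\]
Suppose $Q<\Phi$. Then $\sqrt Q\le\tau\Lambda/100$ because $\gamma\le\Lambda^2$, and the right side is less than $\frac15\gamma\tau^2\delta$. This contradicts \eqref{eq:lower} and proves (i).

If $\zeta+\delta<1/2$, then (ii) follows from (i) and Lemma \ref{lem:LS} with $s=\zeta+\delta$. Otherwise (ii) is trivial, since $\law(X_k)\le\mathcal M\mu$ implies that the distance is at most $1-1/\mathcal M\le\mathcal M/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Choose a normalized $\phi\in C_c^\infty\cap L^2_a$ with energy at most $E_0+\gamma\varepsilon$. By Persson's characterization of $\Sigma$ \cite{persson}, for every $R>0$ there is a normalized $\chi\in C_c^\infty\cap L^2_a$ with energy at most $\Sigma+\gamma\varepsilon$ whose support has distance greater than $R$ from that of $\phi$. Let $\psi=\sqrt{1-a}\,\phi+\sqrt a\,\chi$ and $A=\operatorname{supp}\chi$. The supports are disjoint, so the claims on $\mu(A)$ and $\zeta(\psi)$ hold. Finally $Q_q(A)\le\int_{|z|>R}q(z)\,dz\le\varepsilon$ for large $R$.
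\end{proof}

\section{Variational Monte Carlo with Metropolis Sampling}\label{sec:vmc}
We now combine Theorem \ref{thm:trial} with the per-sample clipping proposed in \cite{gn}. The warm start comes from resampling a reference density, so no normalization constant is needed.

\begin{setting}[Metropolis VMC]\label{set:vmc}
Assume Setting \ref{set:H}, and let $\R^P\ni\theta\mapsto\psi_\theta\in H^2_a\setminus\{0\}$ be continuously differentiable. Let $p_\theta=\psi_\theta^2/\|\psi_\theta\|^2$ and $\zeta(\theta)=(L(\theta)-E_0)/\gamma$. With $E_\theta=\Ham\psi_\theta/\psi_\theta$ and $W_\theta=\nabla_\theta\psi_\theta/\psi_\theta$, put
\[
Y_\theta(x,x'):=\big(E_\theta(x)-E_\theta(x')\big)\big(W_\theta(x)-W_\theta(x')\big).
\]
The mean of $Y_\theta$ under $p_\theta\otimes p_\theta$ is $2\operatorname{Cov}(E_\theta,W_\theta)=\nabla L(\theta)$.

Let $\varrho$ be a probability density that we can sample and evaluate. A \emph{Metropolis sample at $\theta$} is generated as follows. Draw $J$ independent points from $\varrho$ and select one with probability proportional to $\psi_\theta^2/\varrho$ (any one, if all weights vanish). From there, run $k$ steps of the Metropolis chain for $p_\theta$ with proposal $g_\tau$.

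Given $\theta_m$, a step size $h$ and a threshold $\lambda$, evaluate $Y_{\theta_m}$ on $b$ independent pairs of independent Metropolis samples to obtain $Y_1,\dots,Y_b$. Then set
\[
G_m:=\frac1b\sum_{i=1}^bY_i\min\Big\{1,\frac\lambda{|Y_i|}\Big\},\qquad\theta_{m+1}:=\theta_m-hG_m .
\]
\end{setting}

\begin{assumptions}\label{ass}
There are $p\in(1,2]$ and $C_L,\bar u,\beta>0$ such that $\nabla L$ is $C_L$-Lipschitz and, whenever $L(\theta)\le L(\theta_1)$,
\begin{enumerate}[label=(\roman*)]
\item $u(\theta):=\|Y_\theta\|_{L^p(p_\theta\otimes p_\theta)}\le\bar u$;
\item $\int\min\{\varrho,p_\theta\}\ge\beta$.
\end{enumerate}
\end{assumptions}

\begin{remark}
The Lipschitz condition and (i) follow from the assumptions of \cite[Section 4]{gn}, with $\bar u=2u+2\sigma^2$ in their notation. Condition (ii) replaces their oracle for $p_\theta$ by samples from one fixed density, such as that of a Slater determinant. The total variation distance between $p_\theta$ and $\psi_0^2$ is at most $\sqrt{\zeta(\theta)}$. Hence (ii) holds if $\int\min\{\varrho,\psi_0^2\}\ge2\beta$ and $\zeta(\theta_1)\le\beta^2$.
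\end{remark}

\begin{theorem}\label{thm:vmc}
Assume Setting \ref{set:vmc} and Assumptions \ref{ass}, and let $\varepsilon,\alpha\in(0,1)$. Let $h=1/C_L$ and
\[
M=\big\lfloor3C_L(L(\theta_1)-E_0)/\varepsilon^2\big\rfloor+1 .
\]
One can choose $\tau,\lambda,J,k,b$ so that, with probability at least $1-\alpha$, some $m\le M$ satisfies $L(\theta_m)\le L(\theta_1)$ and
\begin{equation}\label{eq:vmc}
|\nabla L(\theta_m)|\le\varepsilon+\frac{64}{\beta^2}\,u(\theta_m)\,\zeta(\theta_m)^{1-1/p}.
\end{equation}
For fixed $p$, the numbers $J,k,b$ are bounded by a polynomial in $\Lambda$, $1/\gamma$, $1/\beta$, $\bar u/\varepsilon$ and $\log(M/\alpha)$.
\end{theorem}

\begin{remark}
The last term in \eqref{eq:vmc} accounts for the traps of Proposition \ref{prop:sharp}, and the bound is informative only when $\zeta$ is small. Both $\zeta$ and $u$ vanish at the ground state, the latter because the local energy is constant there. If $u(\theta)\le\kappa|\nabla L(\theta)|$ on the sublevel set and $128\kappa\,\zeta(\theta_1)^{1-1/p}\le\beta^2$, the term can be absorbed, and \eqref{eq:vmc} gives $|\nabla L(\theta_m)|\le2\varepsilon$.
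\end{remark}

A total variation bound does not by itself control a heavy-tailed estimator. We also use that the chain preserves an upper bound on the relative density.

\begin{lemma}\label{lem:bias}
Under Assumptions \ref{ass}, let $L(\theta)\le L(\theta_1)$, $0<\delta<1/2$, $\tau=\sqrt\delta/(3\Lambda)$, $J\ge8/\beta$ and $k\ge2\Phi^{-2}\log(1/\delta)$, with $\Phi$ as in Theorem \ref{thm:trial}. Let $Y=Y_\theta(X,X')$ for two independent Metropolis samples at $\theta$. Conditionally on an event of probability at least $1-2e^{-\beta J/8}$,
\[
\E|Y|^p\le\frac{16}{\beta^2}u(\theta)^p,\qquad|\E Y-\nabla L(\theta)|\le\frac{32}{\beta^2}u(\theta)\big(\zeta(\theta)+2\delta\big)^{1-1/p}.
\]
\end{lemma}
\begin{proof}
Consider one sample, and let $w_1,\dots,w_J$ be the values of $p_\theta/\varrho$ at its reference points. Since $\E\min\{w_j,1\}\ge\beta$, Chernoff's bound shows that the event $\sum_jw_j\ge\beta J/2$ has probability at least $1-e^{-\beta J/8}\ge1/2$. The law of the selected point, restricted to this event, has density at most $Jp_\theta/(\beta J/2)$. Its conditional density is therefore at most $\mathcal Mp_\theta$ with $\mathcal M=4/\beta$.

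Condition on this event for both samples. Since $Y_\theta$ is $\Grp$-invariant in each argument, we may average the law of each sample over $\Grp$. Write the result as $fp_\theta$. Stationarity gives $f\le\mathcal M$, which proves the moment bound. Theorem \ref{thm:trial}(ii) gives $\|f-1\|_{L^1(p_\theta)}\le2\mathcal M(\zeta(\theta)+2\delta)$.

Thus $f\otimes f-1$ is bounded by $\mathcal M^2$ and has $L^1$ norm at most $4\mathcal M(\zeta(\theta)+2\delta)$. By interpolation, its $L^{p/(p-1)}$ norm is at most $2\mathcal M^2(\zeta(\theta)+2\delta)^{1-1/p}$. H\"older's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vmc}]
Choose the largest $\delta\le1/4$ and the smallest $\lambda$ such that
\[
32\beta^{-2}\bar u(2\delta)^{1-1/p}\le\varepsilon/6,\qquad16\beta^{-2}\bar u^p\lambda^{1-p}\le\varepsilon/6 .
\]
Take $\tau$ and the smallest $k$ as in Lemma \ref{lem:bias}, and put
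\[
b=\Big\lceil(6\lambda/\varepsilon)^2\big(1+\sqrt{2\log(2M/\alpha)}\big)^2\Big\rceil,\qquad J=\Big\lceil\frac8\beta\log\frac{4bM}\alpha\Big\rceil .
\]
These numbers satisfy the stated polynomial bounds.

Condition on the past up to $\theta_m$ and suppose $L(\theta_m)\le L(\theta_1)$. The events of Lemma \ref{lem:bias} hold for all $b$ pairs with probability at least $1-\alpha/(2M)$. Conditionally on them the pairs remain independent, and clipping changes the mean by at most $\lambda^{1-p}\E|Y|^p\le\varepsilon/6$. Moreover $\E|G_m-\E G_m|\le\lambda/\sqrt b$, so the bounded differences inequality gives $|G_m-\E G_m|\le\varepsilon/6$ with probability at least $1-\alpha/(2M)$. Hence, with probability at least $1-\alpha/M$,
\begin{equation}\label{eq:err}
|G_m-\nabla L(\theta_m)|\le\frac\varepsilon2+\frac{32}{\beta^2}u(\theta_m)\zeta(\theta_m)^{1-1/p}.
\end{equation}

If \eqref{eq:err} holds and \eqref{eq:vmc} fails, then $|G_m-\nabla L(\theta_m)|\le\frac12|\nabla L(\theta_m)|$. The Lipschitz bound then gives
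\[
L(\theta_{m+1})\le L(\theta_m)-\frac{|\nabla L(\theta_m)|^2-|G_m-\nabla L(\theta_m)|^2}{2C_L}\le L(\theta_m)-\frac{3\varepsilon^2}{8C_L}.
\]
By induction and a union bound, with probability at least $1-\alpha$ this decrease occurs at every step $m\le M$ before \eqref{eq:vmc} first holds. Since $M$ such steps would give $L(\theta_{M+1})<E_0$, inequality \eqref{eq:vmc} holds for some $m\le M$.
\end{proof}

\section{Conclusion}
For a gapped electronic ground state, sampling reduces in polynomial time to evaluating the density, and a random-walk Metropolis chain performs the reduction whatever the nodal geometry. For a trial function, the probability mass that the chain can miss is controlled by the excess energy divided by the gap. Together with the treatment of heavy tails in \cite{gn}, this gives a guarantee for VMC that includes the cost of producing the samples. It remains open whether Theorem \ref{thm:main} holds with a fixed step size or with single-electron moves, what the true exponents are, and what happens for degenerate ground states.

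\appendix
\section{Additional Technical Results}\label{app}

\begin{lemma}[Lov\'asz--Simonovits, {\cite[Corollary 1.5]{ls}}]\label{lem:LS}
In Setting \ref{set:M}, let $\mathsf P$ be the transition kernel, $0<s<1/2$ and $\Phi>0$. Suppose that $Q_q(A)/2\ge\Phi\,(\mu(A)-s)$ for all symmetric $A$ with $s<\mu(A)\le1/2$. Then every measure $\nu\le\mathcal M\mu$ and every symmetric $A$ satisfy
\[
|\nu\mathsf P^k(A)-\nu(\R^d)\mu(A)|\le\mathcal M\big(s+e^{-k\Phi^2/2}\big).
\]
\end{lemma}

The cited result is applied to the chain induced on $\R^d/\Grp$, which is lazy and reversible with an atom-free stationary law. It is stated for probability measures and extends to finite measures by scaling.

The proof of Lemma \ref{lem:reg} rests on a gradient estimate whose constant is linear in the dimension.

\begin{lemma}\label{lem:grad}
Let $0<s\le1/\Lambda$ and $v\in C^1(B(y,s))$. Suppose that the distribution $\Delta v$ is a function with $|\Delta v|\le\Lambda|\nabla v|+f_0$ for a constant $f_0\ge0$. Then
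\[
|\nabla v(y)|\le\frac{6d}s\max_{B(y,s)}|v|+sf_0 .
\]
\end{lemma}
\begin{proof}
Let $a(\sigma)$ be the mean of $\nabla v$ over $B(z,\sigma)$. By the divergence theorem, $|a(\sigma)|\le d\sigma^{-1}\max|v|$. For smooth $v$, two integrations by parts show that $a'(\sigma)$ is the mean of $\sigma^{-1}(x-z)\Delta v(x)$ over the ball. Integrating in $\sigma$, and mollifying in the general case, gives
\[
|\nabla v(z)|\le\frac d\sigma\max_{B(z,\sigma)}|v|+\sigma\|\Delta v\|_{L^\infty(B(z,\sigma))} .
\]
Let $\Theta$ be the maximum of $(s-|z-y|)|\nabla v(z)|$ over $B(y,s)$, which we may assume positive. At a maximizer $z$ put $\sigma=s-|z-y|$. On $B(z,\sigma/4)$ we have $|\nabla v|\le4\Theta/(3\sigma)$. The previous estimate on this ball gives $\Theta\le4d\max|v|+\Theta/3+s^2f_0/4$. Since $s|\nabla v(y)|\le\Theta$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
Following \cite{hhs}, put $F=\frac12\sum_ac_ar_a+\text{const}$ and $\varphi=e^{-F}\psi$. Then $\Delta F=\mathcal V$ and $|\nabla F|\le\Lambda/2$, so
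\begin{equation}\label{eq:phi}
\Delta\varphi=\mathbf b\cdot\nabla\varphi+c\,\varphi,\qquad\mathbf b=-2\nabla F,\quad c=-\nabla F\cdot\nabla F-E_0 .
\end{equation}
By \eqref{eq:form}, $|\mathbf b|\le\Lambda$ and $|c|\le\Lambda^2$. Interior elliptic regularity gives $\varphi\in W^{2,p}_{\rm loc}$ for all $p<\infty$, and in particular $\varphi\in C^1$.

(i) Normalize $F(y)=0$, so that $|F|\le1/2$ on $B(y,s)$. Lemma \ref{lem:grad} gives $|\nabla\varphi(y)|\le7\sqrt e\,ds^{-1}\max_{B(y,s)}|\psi|$. Off the collision planes, $|\nabla\psi(y)|\le|\nabla\varphi(y)|+\frac\Lambda2|\psi(y)|$, which proves (i). Since $\psi$ is bounded, it is Lipschitz.

(ii) We differentiate parallel to the nearest collision plane, as in \cite{fhhs}. Let $R=\ell(x)/(6\Lambda)$, normalize $F(x)=0$, and fix $y\in B(x,R)$ and a unit vector $\omega\in T_x$. By Lemma \ref{lem:ell}(iii), each $r_b$ is either invariant in the direction $\omega$ or satisfies $r_b(y)\ge R$. If it is not invariant, then
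\[
r_b(y+z\omega)^2=r_b(y)^2(1-z/z_0)(1-z/\bar z_0)\qquad\text{with }|z_0|\ge r_b(y).
\]
Hence $z\mapsto r_b(y+z\omega)$ extends holomorphically to $|z|\le R/4$ with modulus at least $\frac34r_b(y)$. The extension of $\nabla r_b(y+z\omega)$ has norm at most $2$. By Cauchy's estimates, almost everywhere on $B(x,R)$,
\begin{equation}\label{eq:cauchy}
\frac{|\partial_\omega^j\mathbf b|}{2\Lambda},\quad\frac{|\partial_\omega^jc|}{2\Lambda^2},\quad\frac{|\partial_\omega^je^F|}{3}\quad\le\quad j!\,(4/R)^j .
\end{equation}
Taking difference quotients of \eqref{eq:phi} in the direction $\omega$ shows inductively that $\varphi_k=\partial_\omega^k\varphi$ is in $W^{2,p}_{\rm loc}$ in the interior of $B(x,R)$, for all $k$ and $p<\infty$, and solves the differentiated equation.

Let $s=R/(8D)$ and $B_k=B(x,R-(k+1)s)$. For $0\le k\le2D$ put
\[
M_k:=\max_{B_{k+1}}\big(|\varphi_k|+R|\nabla\varphi_k|\big).
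\]
All these balls contain $B(x,R/2)$, and $M_0\lesssim\|\psi\|_\infty$ by Lemma \ref{lem:grad}. Let $1\le k\le2D$. On $B_k$ we have $|\varphi_k|\le M_{k-1}/R$. The Leibniz rule, \eqref{eq:cauchy}, $\Lambda\le1/R$ and $\binom kjj!\le(2D)^j$ give
\[
|\Delta\varphi_k|\le\Lambda|\nabla\varphi_k|+\frac3{R^2}\sum_{j=1}^ks^{-j}M_{k-j}\qquad\text{on }B_k .
\]
Applying Lemma \ref{lem:grad} on balls of radius $s$ centred in $B_{k+1}$ yields $M_k\le7n\sum_{j=1}^ks^{-j}M_{k-j}$. By induction, $M_k\le(8n/s)^kM_0$. The Leibniz rule for $\psi=e^F\varphi$ and \eqref{eq:cauchy} now give
\[
|\partial_\omega^k\psi|\le3M_0(9n/s)^k\qquad\text{on }B(x,R/2).
\]
Since $s\gtrsim\ell(x)$ and $k\ge1$, this proves (ii) for a large enough absolute constant $C_0$.
\end{proof}

\end{document}
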